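# The Exact Exponent of Switch-Limited Planning in Analytic Contracting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic switch-limited planning (OSP) searches the action sequences with at most $S$ switches. After $n$ node expansions, its worst-case loss is $\exp(-\Theta(n^{1/(S+1)}))$. We determine how far this rate can be improved when the dynamics and rewards are analytic in a $p$-dimensional state, with uniform bounds, and the dynamics contract at a uniform rate. For deterministic planners and fixed $p$ and $S$, the minimax loss is
$$\exp\big(-\Theta(n^{1/\sigma^*})\big),\qquad \sigma^*=p\left(1-\Big(\frac{p}{p+1}\Big)^{S+1}\right)<\min\{p,S+1\}.$$
The upper bound is attained by a planner that only expands nodes eligible for OSP. We count its expansions, not its other computations. The lower bound allows simulation from arbitrary states. It holds already for the choice of the first action, with polynomial rewards and almost any contracting linear dynamics. OSP does not attain this rate. However, if the contraction requirement is dropped and $p\ge S+1$, the exponent of OSP is optimal even for analytic problems.

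*Keywords:* optimal control, planning, switch constraints, analytic systems, minimax lower bounds.

## 1. Introduction

Optimistic planning finds near-optimal inputs for a nonlinear system by simulating a tree of action sequences [2]. Máthé, Buşoniu, Munos and De Schutter [1] restricted this tree to sequences with at most $S$ switches. Their algorithm OSP reaches accuracy $e^{-V}$ with $O(V^{S+1})$ expansions, and they argue that no planner has a better exponent in the worst case. Their example has zero rewards everywhere except along one deep branch. Physical models, on the other hand, are often analytic, so that each simulated transition carries information about transitions that were never simulated. The example does not say how much a planner can gain from this.

We answer this question for analytic contracting systems with $p$ state variables. For deterministic planners, the number of expansions necessary and sufficient in the worst case is $\Theta(V^{\sigma^*})$, where
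$$\sigma^*=\theta+\theta^2+\dots+\theta^{S+1}=p(1-\theta^{S+1}),\qquad \theta=\frac{p}{p+1}. \tag{1}$$
A sequence with $S$ switches consists of $S+1$ runs of constant action. OSP pays a factor $V$ for each run, whereas by (1) the true price of the $s$th run is $V^{\theta^s}$. The exponent tends to $S+1$ as $p\to\infty$, and to $p$ as $S\to\infty$.

First, we give a planner that attains (1) without knowing the model in advance and without leaving the switch-limited tree. This is a result about the number of simulations: the planner optimizes over function classes between expansions, and we do not bound that work. We then prove the matching lower bound by constructing polynomial rewards for a fixed linear system. Finally, two examples locate OSP. It keeps the exponent $S+1$ on contracting problems with linear dynamics and affine rewards. Without contraction, that exponent cannot be improved when $p\ge S+1$.

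Other refinements of optimistic planning adapt to unknown reward ranges [3] or exploit stabilizability [4], and do not use analyticity. Query lower bounds for Lipschitz models are given in [5, 6]. The closest mathematical work concerns the entropy and widths of analytic functions [7]. On non-pluripolar compact sets the widths decay as $\exp(-\Theta(n^{1/p}))$, see [8]. This corresponds to the exponent $p$ obtained by interpolating the model over the whole state space. The states reachable with $S$ switches form a countable, hence pluripolar, set, so those lower bounds do not apply. For this set, $\sigma^*$ plays the role of the Kolmogorov dimension discussed in [9].

Three ingredients of our proofs are borrowed. Sampling where consistent models disagree is the idea behind the eluder dimension [10]. Squaring a function that vanishes at the sample points is classical in quadrature lower bounds [11]. Raising interpolation polynomials to high powers is a standard device for interpolation with multiplicities, cf. [12].

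Sec. 2 fixes the setting. Sec. 3 proves the upper bound and Sec. 4 the lower bound. Sec. 5 gives the two examples, and Sec. 6 concludes.

## 2. Background: Switch-Limited Planning and Analytic Problems

Consider dynamics $x_{k+1}=f(x_k,u_k)$ on the closed Euclidean unit ball $X\subset\mathbb R^p$, with a given initial state $x_0$. The action set $U$ has $M\ge2$ elements, the rewards satisfy $\rho(x,u)\in[0,1]$, and the discount factor is $\gamma\in(0,1)$. A sequence $h_d=(u_0,\dots,u_{d-1})$ has return
$$\nu(h_d)=\sum_{k<d}\gamma^k\rho(x_k,u_k).$$
Let $v_S^*$ be the supremum of the returns of infinite sequences with at most $S$ switches. Let $v_S^*(u)$ be the same supremum over sequences that start with $u$.

*Expanding* a state $x$ reveals $f(x,u)$ and $\rho(x,u)$ for all $u$. A *planner* is a deterministic rule that adaptively expands at most $n$ states of $X$, and returns a nonempty sequence $h_d$ with at most $S$ switches. The sequence need not have been simulated. A *tree planner* only expands the root and children of expanded nodes, and only nodes with at most $S$ switches.

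As in [1], the *loss* is $v_S^*-\nu(h_d)$. In receding horizon one is interested in the *first-action loss* $v_S^*-v_S^*(u_0)$, which is never larger. Our upper bound concerns the loss and our lower bounds the first-action loss, so each holds for both.

OSP is the tree planner that always expands an eligible leaf with the largest optimistic value $\nu(h_d)+\gamma^d/(1-\gamma)$, and returns a node with the largest $\nu$. For large $n$, its loss on every problem is at most $\exp(-cn^{1/(S+1)})$ [1, Theorem 1 and Sec. 3.1].

**Definition 1.** Fix $r>0$, $B\ge1+r$ and $\lambda\in(0,1)$, and write $X_r=\{z\in\mathbb C^p:\operatorname{dist}(z,X)<r\}$. The class $\mathcal A$ contains the problems in which every $f(\cdot,u)$ and $\rho(\cdot,u)$ extends holomorphically to $X_r$, with norm at most $B$. The subclass $\mathcal A_\lambda$ requires in addition that
$$\|f(x,u)-f(x',u)\|\le\lambda\|x-x'\|\qquad\text{for all }x,x'\in X,\ u\in U.$$

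Planners know the class parameters. The positive constants $c,C$, and those in asymptotic notation, may depend on $p,S,M,\gamma,r,B,\lambda$, and may change from line to line.

## 3. A Faster Switch-Limited Planner

Throughout this section the problem belongs to $\mathcal A_\lambda$. The Jacobian of $f(\cdot,u)$ has norm at most $\lambda$ on $X$. By Cauchy's estimates it has norm at most $1$ on $X_{r_1}$, for some $r_1\in(0,r)$ that depends only on the class. Hence $f(\cdot,u)$ maps $X_{r_1}$ into itself.

Let $\mathcal F$ be the set of holomorphic functions on $X_{r_1}$ that are bounded by $1$ and real on $X$. It is closed under composition with each $f(\cdot,u)$. Its members have a common Lipschitz constant $\Lambda$ on $X$.

To see where (1) comes from, hold one action for $T$ steps. The state then lies in a set of diameter $2\lambda^T$, on which $O((V/T)^p)$ Taylor coefficients describe an analytic function to accuracy $e^{-V}$. Appending a run to each state of a set $Z$ should therefore cost about $|Z|T+(V/T)^p$ expansions.

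The difficulty is that a tree planner pays $t$ expansions to see a single state $t$ steps into a run. We will show that, if this state is informative, the payment buys on the order of $t$ independent pieces of information. The following inequality provides the independence.

**Lemma 1.** Let $(y_j)$ be a bounded real sequence with $y_j=0$ for $j<0$. Given $q\in\mathbb R^{H+1}$, put $\tilde y_j=\sum_{a=0}^Hq_ay_{j+a}$. Then, for all $t\ge0$ and $\xi\in(0,1)$,
$$\sum_{j\ge-H}|\tilde y_j|\,\xi^{j+H}\ \ge\ \|q\|_1\,|y_t|\,(\xi/14)^{H+t}.$$

*Proof.* Assume $q\neq0$. We have $\sum_j\tilde y_j\zeta^{j+H}=Q(\zeta)Y(\zeta)$, where $Y(\zeta)=\sum_jy_j\zeta^j$ and
$$Q(\zeta)=\sum_aq_a\zeta^{H-a}=\kappa\prod_i(\zeta-\zeta_i).$$
The real polynomial $\tilde Q(x)=|\kappa|\prod_i(|\zeta_i|-x)$ satisfies $\tilde Q(-1)\ge\|q\|_1$ and $|Q(\zeta)|\ge|\tilde Q(|\zeta|)|$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $H$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^H$ at real $x$ with $|x|\ge1$. Rescaling to the interval $[\xi/2,\xi]$ gives a point $\xi'$ in it with $|\tilde Q(\xi')|\ge\|q\|_1(\xi/14)^H$. This bounds $|Q|$ from below on the whole circle $|\zeta|=\xi'$. By Cauchy's estimate, $|Y|\ge|y_t|(\xi/2)^t$ somewhere on that circle. Multiplying the two bounds proves the claim. ■

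**Lemma 2.** There is an integer constant $K$ such that the following holds for all integers $V\ge T\ge K$. Let $g=f(\cdot,u)$, and let $Z$ be a finite set of known states. A planner can expand initial segments of the orbits $z,g(z),g^2(z),\dots$, for $z\in Z$, using at most
$$|Z|(T+1)+K(V/T)^p$$
expansions, so that the expanded set $Z'$ has the following property. If $F\in\mathcal F$ and $|F|\le e^{-KV}$ on $Z'$, then $|F(g^t(z))|\le e^{-V}$ for all $z\in Z$ and $0\le t\le V$.

*Proof.* Fix an integer $J\ge24$ with $4\Lambda B\sqrt p\,e^{-J}\le1/2$. Set $\eta=e^{-9JV}$ and $\tau_V=e^{-V}$. For $1\le t\le V$, define
$$\omega_t=1+\frac{VT^{1/2}}{\max(t,T)^{3/2}},\qquad \tau_{t-1}=\tau_te^{-J\omega_t},\qquad \ell_t=\lceil7JV/\omega_t\rceil.$$
The $\omega_t$ are nonincreasing, their sum is at most $4V$, and $t\omega_t\le2V$. Consequently $\tau_0\ge e^{-5JV}>\eta$ and $\ell_t\ge t$. For $t\ge T$ we also have $\ell_t=O(t^{3/2}T^{-1/2})$.

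*The procedure.* Start by expanding $g^j(z)$ for all $z\in Z$ and $0\le j\le T$. Let $Z'$ denote the set expanded so far. Call $F\in\mathcal F$ *admissible* if $|F|\le\eta$ on $Z'$. Call $\hat g$ *consistent* if it is the map for action $u$ of some problem in $\mathcal A_\lambda$ and agrees with $g$ on $Z'$.

In each round, find the smallest $t\le V$ such that
$$|F(\hat g^t(z))|>\tau_t \tag{2}$$
for some admissible $F$, consistent $\hat g$ and $z\in Z$. Select such a triple by a fixed rule, and expand the orbit of $z$ up to index $2\ell_t$. Stop when (2) has no solution.

Once the orbit of $z$ is expanded up to index $t$, the pair $(z,t)$ cannot satisfy (2). So the procedure stops, and every round has $t>T$. Since $g$ itself is consistent, the final set has the required property whenever $K\ge9J$. It remains to count the expansions.

*One round.* Let $F,\hat g,z,t$ be selected in some round, and put $y_j=F(g^j(z))$. Because $t$ is minimal, every admissible function has modulus at most $\tau_j$ at $g^j(z)$, for $j<t$. This applies to $F$ and to the components of $(g-\hat g)/(2B)$. As $\hat g$ is a contraction,
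$$\|g^t(z)-\hat g^t(z)\|\le2B\sqrt p\sum_{j<t}\tau_j\le4B\sqrt p\,e^{-J}\tau_t.$$
Together with (2) and the choice of $J$, this gives
$$|y_j|\le\tau_j\ \ (j<t),\qquad |y_t|\ge\tau_t/2,\qquad |y_j|\le1\ \ (\text{all }j).$$

Take $1\le H\le t/4$ and $\|q\|_1=1$, and apply Lemma 1 with $\xi=e^{-\omega_t}\le1/e$. Its right-hand side is at least $\beta/2$, where
$$\beta=\tau_te^{-8t\omega_t}\ge e^{-6JV}.$$
On the left-hand side, the terms with $j<H$ contribute at most $2\tau_{2H}\le2\tau_te^{-Jt\omega_t/2}\le\beta/8$. The terms with $j>\ell_t$ contribute at most $\xi^{\ell_t}\le e^{-7JV}\le\beta/8$. The weights of the remaining terms sum to at most $1$, so one of these terms has $|\tilde y_j|\ge\beta/4$. By homogeneity, for every $q$,
$$\max_{H\le j\le\ell_t}\Big|\sum_{a=0}^Hq_aF(g^{j+a}(z))\Big|\ \ge\ e^{-7JV}\|q\|_1. \tag{3}$$

*Counting the rounds.* Group the rounds according to $t\in[L,2L)$, where $L=T,2T,4T,\dots$ and $L\le V$. Fix a group and put $H=\lfloor L/4\rfloor$. Take any $R\le V^{p+1}$ of its rounds, with data $F_i,z_i,t_i$ in chronological order. For each integer array $q$ with $0\le q_{i,a}\le e^V$, define
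$$G_q=\sum_{i=1}^R\sum_{a=0}^Hq_{i,a}\,F_i\circ g^a.$$
There are at least $e^{VR(H+1)}$ arrays. If $K$, and hence $V$, is large enough, then $|G_q|\le R(H+1)e^V\le e^{2V}$ on $X_{r_1}$.

Given two distinct arrays, let $i$ be the first round in which they differ. Evaluate $G_q-G_{q'}$ at the points $g^j(z_i)$ with $H\le j\le\ell_{t_i}$. The earlier rounds cancel. By (3), round $i$ contributes at least $e^{-7JV}$ in modulus at one of these points. The later rounds contribute at most $e^{2V}\eta$, because the states $g^{j+a}(z_i)$ were expanded before those rounds began. Thus the functions $G_q$ are $e^{-8JV}$-separated in the supremum norm on $D=g^H(X)$.

The set $D$ has diameter at most $2\lambda^H$. Expand $G_q$ in a Taylor series about a fixed point of $D$. For $K$ large, Cauchy's estimates bound the term with multi-index $\alpha$ by $e^{2V-cL|\alpha|}$ on $D$. So the terms of degree at least $k=\lceil CV/L\rceil$ sum to at most $e^{-8JV}/4$. There are at most $k^p$ other terms, and each is specified to within $e^{-8JV}/(4k^p)$ on $D$ by one of $e^{O(V)}$ coefficient intervals. Separated functions cannot share all these intervals. Therefore
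$$VR(H+1)=O(Vk^p),\qquad\text{that is,}\qquad R=O(V^p/L^{p+1}).$$
For large $V$ this is below $V^{p+1}$, so it bounds the size of the whole group.

Each round in the group costs $O(L^{3/2}T^{-1/2})$ expansions. The group thus costs
$$O\big((V/T)^p\,(T/L)^{p-1/2}\big).$$
Summing over $L=T,2T,4T,\dots$ gives $O((V/T)^p)$. ■

Applying Lemma 2 once for each run gives the upper bound.

**Theorem 1.** For all sufficiently large $n$, there is a tree planner whose loss on every problem in $\mathcal A_\lambda$ is at most $\exp(-cn^{1/\sigma^*})$.

*Proof.* Take a large integer $V$, and put $V_s=K^{s-1}V$, $T_s=\lceil V^{\theta^s}\rceil$ and $Z_0=\{x_0\}$. For $s=1,\dots,S+1$ and every action, apply Lemma 2 to $Z_{s-1}$ with parameters $V_s,T_s$. Let $Z_s$ be the union of the $M$ resulting sets. Its nodes have at most $s$ runs, so the procedure is a tree planner.

Write $\sigma_s=\theta+\dots+\theta^s=p(1-\theta^s)$, with $\sigma_0=0$. By induction, the number of expansions at stage $s$ is
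$$O\big(V^{\sigma_{s-1}}V^{\theta^s}+V^{p(1-\theta^s)}\big)=O(V^{\sigma_s}).$$
Hence we can afford $V=\lfloor cn^{1/\sigma^*}\rfloor$.

Let $E_s$ be the set of states reached from $x_0$ by at most $s$ runs, each of length at most $V$. We claim that, for $F\in\mathcal F$,
$$|F|\le e^{-V_{s+1}}\text{ on }Z_s\quad\Longrightarrow\quad|F|\le e^{-V}\text{ on }E_s. \tag{4}$$
This is immediate for $s=0$. For $s\ge1$, Lemma 2 gives $|F\circ g^t|\le e^{-V_s}$ on $Z_{s-1}$, for each $g=f(\cdot,u)$ and $t\le V$. Since $F\circ g^t\in\mathcal F$, the induction hypothesis bounds it by $e^{-V}$ on $E_{s-1}$. This proves (4).

The planner now selects a model $(\hat f,\hat\rho)$ in $\mathcal A_\lambda$ that agrees with all expansions. Among sequences of length $V$ with at most $S$ switches, it returns one with the largest return in that model.

Apply (4) to the components of $(f-\hat f)/(2B)$ and to $(\rho-\hat\rho)/(2B)$. The model errors on $E_{S+1}$ are then $O(e^{-V})$. By contraction, the true and predicted states along any candidate sequence differ by $O(e^{-V})$. The same holds for the returns, since the rewards are uniformly Lipschitz. The loss is therefore at most $O(e^{-V})+\gamma^V/(1-\gamma)$. ■

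## 4. A Matching Lower Bound

The hard problems have linear dynamics, which may be disclosed to the planner:
$$f(x,u)=Ax+bu,\qquad u\in\{0,1\},\qquad x_0=0,\qquad\|A\|+\|b\|\le1. \tag{5}$$
If $M>2$, the additional actions are copies of action $1$. These dynamics preserve $X$ and are bounded by $1+r$ on $X_r$. We first reduce the lower bound to finding many reachable states at which analytic functions can be prescribed almost independently.

**Lemma 3.** For the system (5), suppose there are $N$ nodes $w$, with states $x_w$, each of depth at most $V$ and with at most $S$ switches. Suppose there are entire functions $F_w$, real on $\mathbb R^p$ and bounded by $e^V$ on $X_r$, such that for every $w$,
$$|F_w(x_w)|\ge\frac34,\qquad\sum_{w'\ne w}|F_{w'}(x_w)|\le\frac14. \tag{6}$$
Then every planner with $n\le N-2$ has first-action loss at least
$$\varepsilon=\frac{(1-\gamma)\gamma^V}{16N^2e^{2V}}$$
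on some problem in $\mathcal A$ with these dynamics. If the $F_w$ are polynomials, the reward is polynomial in the state.

*Proof.* Run the planner with the reward $\rho_0(x,u)=\varepsilon(1-u)$. Since $n+1<N$, some combination $F=\sum_wq_wF_w$ with $\max_w|q_w|=1$ vanishes at $0$ and at all expanded states. By (6), $|F(x_w)|\ge1/2$ at a node with $|q_w|=1$. Define
$$\rho_1(x,u)=\rho_0(x,u)+\frac{F(x)^2}{2N^2e^{2V}}.$$
Both rewards satisfy Definition 1. They produce the same observations, so the planner chooses the same first action for both.

Under $\rho_0$, first action $1$ loses at least $\varepsilon$. Under $\rho_1$, following $w$ and then holding the last action shows that $v_S^*\ge2\varepsilon/(1-\gamma)$. First action $0$ earns $\varepsilon$ and leaves the state at $0$, so $v_S^*(0)\le\varepsilon+\gamma v_S^*$. Its loss is at least $(1-\gamma)v_S^*-\varepsilon\ge\varepsilon$. ■

To construct the functions $F_w$, we need the products of the eigenvalues of $A$ to stay apart.

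**Definition 2.** Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $A$, and write $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$. The matrix $A$ is *nonresonant* if there is $\kappa>0$ such that
$$|\mu^\alpha-\mu^{\alpha'}|\ge e^{-\kappa k}$$
for all $k$ and all distinct $\alpha,\alpha'\in\{0,\dots,k-1\}^p$.

The eigenvalues are then distinct and nonzero. An example is $A=\operatorname{diag}(2^{-j},3^{-j},5^{-j},\dots)$, built from the first $p$ primes and an integer $j\ge1$. Here the $\mu^\alpha$ are distinct rationals with a common denominator $e^{O(k)}$. Taking $j$ large gives $\|A\|\le\lambda$, and $(A,b)$ is controllable whenever $b$ has no zero entry.

In fact, almost every real matrix is nonresonant. Near a matrix with distinct nonzero eigenvalues, the log-moduli and arguments of the eigenvalues supply $p$ independent real coordinates: one per real eigenvalue and two per conjugate pair. For $\alpha\in\mathbb Z^p\setminus\{0\}$, the quantities $\log|\mu^\alpha|$ and $\arg\mu^\alpha \bmod \pi$ are integer linear forms in these coordinates, not both zero. So $|\mu^\alpha-1|<\delta$ on a set of local measure $O(\delta)$, uniformly in $\alpha$. By the Borel–Cantelli lemma, almost every $A$ satisfies $|\mu^\alpha-1|\ge c_Ae^{-\|\alpha\|_\infty}$ for all $\alpha\ne0$, with $c_A>0$. This implies nonresonance.

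For the rest of this section, $A$ is nonresonant, $\|A\|\le\lambda$, and $(A,b)$ is controllable. Constants may also depend on $A$ and $b$. Let $\bar x=(I-A)^{-1}b\in X$ be the equilibrium of action $1$. The next lemma handles a single run.

**Lemma 4.** Let $k\ge1$ be an integer, $T=k^p$ and $W=k^{p+1}$. For each integer $t\in[T,2T)$ there is a real polynomial $P_{k,t}$ with
$$P_{k,t}(A^{t'}\bar x)=\delta_{tt'}\quad(T\le t'<2T),\qquad|P_{k,t}(z)|\le e^{CW}(1+\|z\|)^{pk}\quad(z\in\mathbb C^p).$$

*Proof.* Choose linear forms $\psi_i$ with $\psi_i(Az)=\mu_i\psi_i(z)$. Controllability allows the normalization $\psi_i(\bar x)=1$. For $\alpha\in\{0,\dots,k-1\}^p$, let $q_\alpha$ be the coefficient of $\zeta^{t-T}$ in
$$\prod_{\alpha'\ne\alpha}\frac{\zeta-\mu^{\alpha'}}{\mu^\alpha-\mu^{\alpha'}}.$$
Lagrange interpolation of $\zeta^j$ gives $\sum_\alpha q_\alpha(\mu^\alpha)^j=\delta_{j,t-T}$ for $0\le j<T$. Hence
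$$P(z)=\sum_\alpha q_\alpha(\mu^\alpha)^{-T}\prod_i\psi_i(z)^{\alpha_i}$$
takes the required values. The size bound follows from $|q_\alpha|\le2^Te^{\kappa kT}$ and $|\mu^\alpha|^{-T}\le e^{CkT}$. The real polynomial $(P(z)+\overline{P(\bar z)})/2$ has the same two properties. ■

With several runs, the reachable states form nested clusters. The length of the last run selects a cluster, the length of the previous run selects a subcluster, and so on. We separate the clusters at each level by a power of the polynomial from Lemma 4. This works when each run is longer than the next by the power $1+1/p$, which produces the exponent (1) again.

**Theorem 2.** Fix a system (5) with $A$ nonresonant, $\|A\|\le\lambda$ and $(A,b)$ controllable. For all sufficiently large $n$ and every planner, there is a reward, polynomial in the state, such that the problem belongs to $\mathcal A_\lambda$ and the first-action loss is at least $\exp(-Cn^{1/\sigma^*})$.

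*Proof.* Put $m=S+1$. For integers $k_1\ge\dots\ge k_m\ge1$ chosen below, write $T_s=k_s^p$ and $W_s=k_s^{p+1}$.

*The nodes.* Let $w=(t_1,\dots,t_m)$, with $T_s\le t_s<2T_s$, denote the sequence whose runs have lengths $t_s$ and actions $1,0,1,\dots$ There are $N=\prod_sT_s$ such nodes. If $x^{(s)}$ is the state after run $s$, put $y_s=\bar x-x^{(s)}$ for odd $s$ and $y_s=x^{(s)}$ for even $s$. Then
$$y_0=0,\qquad y_s=A^{t_s}(\bar x-y_{s-1}),\qquad\|y_s\|\le2\lambda^{T_s}.$$
In particular,
$$y_1=A^{t_1}\bar x,\qquad\|y_s-A^{t_s}\bar x\|\le2\lambda^{T_{s-1}}\quad(s\ge2). \tag{7}$$

For each $w$, define affine maps that run this recursion backwards. Let $Y_m^w(z)$ be $\bar x-z$ if $m$ is odd and $z$ if $m$ is even, and let
$$Y_{s-1}^w(z)=\bar x-A^{-t_s}Y_s^w(z).$$
If $w'$ agrees with $w$ in all positions after $s$, then $Y_s^w(x_{w'})=y_s(w')$.

Since the $T_s$ are nonincreasing, $1+\|Y_s^w\|\le e^{CT_s}$ on $X_r$. Lemma 4 therefore gives a constant $C_0$, independent of the $k_s$, such that
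$$|P_{k_s,t_s}(Y_s^w(z))|\le e^{C_0W_s}\qquad(z\in X_r). \tag{8}$$
By Cauchy's estimates, we may enlarge $C_0$ so that each $P_{k_s,t}$ is also $e^{C_0W_s}$-Lipschitz on the real ball of radius $2$.

*The run lengths.* Choose $\Gamma\ge1$ such that $2\lambda^{\Gamma W}e^{C_0W}\le e^{-W}$ for all $W\ge1$. For a large integer $k$, set
$$k_m=k,\qquad k_{s-1}=\lceil(\Gamma W_s)^{1/p}\rceil.$$
Then $T_{s-1}\ge\Gamma W_s$. By (7), for every node $w'$, every $s$ and every $t\in[T_s,2T_s)$,
$$|P_{k_s,t}(y_s(w'))-\delta_{t,t'_s}|\le e^{-W_s}. \tag{9}$$
Moreover, $T_1=W_1^\theta$ and $T_s=\Theta(T_{s-1}^\theta)$. Hence
$$T_s=\Theta(W_1^{\theta^s}),\qquad N=\Theta(W_1^{\sigma^*}). \tag{10}$$
Both $W_1$ and $N$ are within constant factors of fixed powers of $k$.

*The polynomials.* Define the exponents $K_1,K_2,\dots,K_m$ successively, and then the polynomials, by
$$K_s=\left\lceil\frac{W_1+C_0\sum_{j<s}K_jW_j}{W_s}\right\rceil,\qquad F_w(z)=\prod_{s=1}^mP_{k_s,t_s}(Y_s^w(z))^{K_s}.$$
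By induction $K_sW_s=O(W_1)$, so (8) gives $|F_w|\le e^{O(W_1)}$ on $X_r$. Also $K_se^{-W_s}\to0$ as $k\to\infty$. Thus (9) gives $F_w(x_w)=1+o(1)$, uniformly in $w$.

Now let $w'\ne w$, and let $s$ be the last position in which they differ. In $F_w(x_{w'})$, the factors after $s$ have product $1+o(1)$, and factor $s$ has modulus at most $e^{-K_sW_s}$, both by (9). The factors before $s$ are bounded by (8). For large $k$ we obtain
$$|F_w(x_{w'})|\le2\exp\Big(-K_sW_s+C_0\sum_{j<s}K_jW_j\Big)\le2e^{-W_1}.$$
Since $Ne^{-W_1}\to0$, condition (6) holds.

The nodes have depth $O(T_1)$, so Lemma 3 applies with $V=O(W_1)$. Take the smallest $k$ with $N\ge n+2$. Then $N=O(n)$, and (10) gives $W_1=O(n^{1/\sigma^*})$. The loss in Lemma 3 is therefore at least $\exp(-Cn^{1/\sigma^*})$. ■

Theorems 1 and 2 show that the minimax loss on $\mathcal A_\lambda$ is $\exp(-\Theta(n^{1/\sigma^*}))$. The exponent is the same for tree planners and for planners that can simulate from any state. It is also the same whether or not the dynamics are known in advance.

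## 5. Comparison with OSP

### 5.1. OSP on Contracting Problems

The improvement in Theorem 1 cannot be obtained by a sharper analysis of OSP, even if only its first action is used.

**Proposition 1.** For all sufficiently large $n$, there is a problem in $\mathcal A_\lambda$, with linear dynamics and affine rewards, on which OSP has first-action loss at least $\exp(-Cn^{1/(S+1)})$.

*Proof.* Use (5) with $A=\lambda I$ and $b=(1-\lambda,0,\dots,0)^{\mathrm T}$, and let $\chi(x)$ be the first coordinate of $x$. Let $D=O(n^{1/(S+1)})$ be the smallest positive integer with $\binom{D-1}{S+1}\ge n$. Set
$$\rho(x,u)=\frac12+\frac{\chi(x)-\gamma\chi(f(x,u))}{8}+\varepsilon u,\qquad\varepsilon=\frac{(1-\lambda)(\gamma\lambda)^D}{8}.$$
This problem is in $\mathcal A_\lambda$. Telescoping gives
$$\nu(h_d)=\frac{1-\gamma^d}{2(1-\gamma)}-\pi(h_d),\qquad\pi(h_d)=\sum_{k<d}\Big(\frac{\gamma^d(1-\lambda)\lambda^{d-1-k}}{8}-\varepsilon\gamma^k\Big)u_k.$$
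For $d\le D$ we have $0\le\pi(h_d)\le\gamma^d/8$, and $\pi(h_d)=0$ only for the all-zero sequence. So OSP expands nodes in order of depth, taking the all-zero node first at each depth.

There are at least $\binom{D-1}{S+1}$ eligible nodes of depth less than $D$, so no node deeper than $D$ is created. OSP therefore returns an all-zero sequence. However, the infinite-horizon return is $\frac1{2(1-\gamma)}+\varepsilon\sum_k\gamma^ku_k$, so first action $0$ loses at least $\varepsilon$. ■

### 5.2. Problems without Uniform Contraction

When the contraction factor is allowed to approach $1$, the reachable states no longer cluster, and the lower bound becomes stronger.

**Proposition 2.** Let $m=\min\{p,S+1\}$. For all sufficiently large $n$, every planner has first-action loss at least $\exp(-Cn^{1/m})$ on some problem in $\mathcal A$. In particular, if $p\ge S+1$, OSP has the optimal exponent on $\mathcal A$.

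*Proof.* For a large integer $k$, use (5) with $A=\operatorname{diag}(e^{-i/k})_{i=1}^p$ and $b_i=p^{-3/2}(1-e^{-i/k})$. Then $\|b\|\le1-e^{-1/k}=1-\|A\|$.

Consider sequences of $m$ runs with actions $1,0,1,\dots$, where run $j$ starts $k\xi_j$ steps before the end. The final state has coordinates
$$x_i=p^{-3/2}\sum_{j=1}^m(-1)^{j-1}(1-e^{-i\xi_j}).$$
This map of $\xi$ does not depend on $k$. Up to nonzero row and column factors, the Jacobian of its first $m$ coordinates is the Vandermonde matrix of the numbers $e^{-\xi_j}$. So the map is bi-Lipschitz on a small cube around $(m,m-1,\dots,1)$. The points of $k^{-1}\mathbb Z^m$ in this cube give $N=\Theta(k^m)$ nodes of depth $O(k)$. Their states are $\delta/k$-separated in the maximum norm, for a constant $\delta>0$.

With $\operatorname{sinc}\zeta=(\sin\zeta)/\zeta$ and a constant $L$, put
$$F_w(z)=\prod_{i=1}^p\operatorname{sinc}\big(Lk(z_i-x_{w,i})\big)^{p+1}.$$
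These functions are entire, are bounded by $e^{O(k)}$ on $X_r$, and satisfy $F_w(x_w)=1$. For $j\ge1$, at most $O(j^{p-1})$ of the states lie at a distance in $[j\delta/k,(j+1)\delta/k)$ from $x_w$. Hence
$$\sum_{w'\ne w}|F_{w'}(x_w)|\le C\sum_{j\ge1}j^{p-1}(L\delta j)^{-p-1}\le\frac14$$
for $L$ large enough. Apply Lemma 3 with $V=O(k)$ and $k=\Theta(n^{1/m})$. ■

Table 1 gives some values of the exponents.

| | $S=0$ | $S=1$ | $S=3$ |
|---|---|---|---|
| Optimal, $p=1$ | 0.50 | 0.75 | 0.94 |
| Optimal, $p=2$ | 0.67 | 1.11 | 1.60 |
| Optimal, $p=4$ | 0.80 | 1.44 | 2.36 |
| Optimal, $p=12$ | 0.92 | 1.78 | 3.29 |
| OSP, any $p$ | 1 | 2 | 4 |

Table 1: Worst-case exponent of $V$ in the number of expansions needed for accuracy $e^{-V}$ on $\mathcal A_\lambda$, rounded to two decimals.

## 6. Conclusions and Future Work

For analytic, uniformly contracting systems, the exponent $S+1$ of switch-limited planning can be lowered to $p(1-(p/(p+1))^{S+1})$. No deterministic planner can lower it further, even for a known generic linear system. Without uniform contraction, the exponent of OSP is already optimal once $p\ge S+1$.

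Several questions remain open. Our lower bounds choose the reward after following the planner's expansions, so they do not cover randomized planners. The planner of Theorem 1 saves simulations, but we have not given an efficient implementation of its selection rule. Finally, our constants depend on $S$, and tracking this dependence is needed to treat switch limits that grow with the budget, as in the adaptive algorithm of [1].

## References

[1] K. Máthé, L. Buşoniu, R. Munos, B. De Schutter, Optimistic planning with an adaptive number of action switches for near-optimal nonlinear control, Technical report 17-017, Delft Center for Systems and Control.

[2] J.-F. Hren, R. Munos, Optimistic planning of deterministic systems, in: Proceedings 8th European Workshop on Reinforcement Learning, 2008, pp. 151–164.

[3] P. L. Bartlett, V. Gabillon, J. Healey, M. Valko, Scale-free adaptive planning for deterministic dynamics & discounted rewards, in: Proceedings 36th International Conference on Machine Learning, 2019. arXiv:2604.18312.

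[4] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees, in: Proceedings 58th IEEE Conference on Decision and Control, 2019. arXiv:1908.01404.

[5] C.-S. Chow, J. N. Tsitsiklis, The complexity of dynamic programming, Journal of Complexity 5 (1989) 466–488.

[6] The cost of solving a discounted Bellman equation at one state, preprint, arXiv:2612.24076 (2026).

[7] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in functional spaces, American Mathematical Society Translations, Series 2, 17 (1961) 277–364.

[8] O. F. Bandtlow, S. Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, arXiv:1906.00918.

[9] O. Eroshkin, Pluripolarity of manifolds, arXiv:0712.0028.

[10] D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in: Advances in Neural Information Processing Systems 26, 2013.

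[11] N. S. Bakhvalov, On the optimal speed of integrating analytic functions, USSR Computational Mathematics and Mathematical Physics 7 (5) (1967) 63–75.

[12] D. W. Masser, Interpolation on group varieties, in: Approximations Diophantiennes et Nombres Transcendants, Progress in Mathematics 31, Birkhäuser, 1983, pp. 151–171.
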